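# Oracle Complexity of the Limit of the Split Variational Inclusion Iteration without Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity method of Pan and Wang for split variational inclusions selects a point determined by the solution set and a contraction $f$. We measure what is lost when $f$ is the identity. Assume that the one-step operator $T$ has constant parameters, that $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-Tx\|$ for all $x$, and that $\operatorname{dist}(x_0,\operatorname{Fix}T)\le1$. We count the evaluations of $T$ needed, in the worst case, to find $\lim T^nx_0$ within $1/100$. In $\mathbb R^d$ with $d\ge400\ln\kappa$, randomized algorithms need $\Omega(\kappa)$ evaluations even if the solution set is known, and $O(d\kappa\log^6\kappa)$ evaluations suffice. The cost can therefore be exponential in $d$ on a class where the viscosity limit costs $O(d^2)$. In infinite dimension the deterministic cost is $\Theta(\kappa^2)$, so running the iteration is optimal. For explicit rational data with no restriction on $\kappa$, the task is NP-hard already for one skew-symmetric matrix and one half-space.

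## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Let $B_i$ and $K_i$, $1\le i\le N$, be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$, and write $J^B_\beta=(I+\beta B)^{-1}$. The general split variational inclusion problem asks for a point of
$$\Gamma=\{x:\ 0\in B_ix\text{ and }0\in K_iAx\text{ for all }i\}.$$

In 2012, Byrne et al. [1] treated $N=1$ with the iteration
$$x_{n+1}=J_\beta^{B}[x_n-\lambda A^*(I-J^K_\beta)Ax_n].$$
In 2014, Kazmi and Rizvi [2] added a nonexpansive mapping $S$ and a contraction $f$. Pan and Wang [3] allowed any $N$ and included the inertial step of Alvarez and Attouch [4]. When the operator parameters are constant and $x_{-1}=x_0$, their method is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(x_n+\theta_n(x_n-x_{n-1})\big),\tag{1}$$
$$T=\big(\delta I+(1-\delta)S\big)\circ\sum_{i=1}^N\gamma_iJ^{B_i}_{\beta_i}\big[I-\lambda_iA^*(I-J^{K_i}_{\beta_i})A\big].\tag{2}$$
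Here $\theta_n\ge0$, $0<\delta<1$, $0<\lambda_i<2/\|A\|^2$, and the $\gamma_i$ are positive with sum one. The operator $T$ is averaged, and $\operatorname{Fix}T=\operatorname{Fix}S\cap\Gamma$ when this intersection is nonempty. Theorem 1 of [3] identifies the limit as the point $\omega=P_{\operatorname{Fix}T}f(\omega)$.

The concluding section of [3] considers $f=S=I$, although the identity is not a contraction. The equation for $\omega$ then holds at every solution, so it no longer identifies the limit. We ask whether any description that is comparably cheap to evaluate can replace it.

Known oracle bounds concern finding *some* approximate fixed point. Huang, Khachiyan and Sikorski [5] showed that in $\mathbb R^d$ this costs a polynomial in $d$ times the logarithm of the inverse residual. High-dimensional lower bounds were proved by Park and Ryu [6] and, for higher-order oracles, by Jang and Ryu [7]. As for the *selected* point, Dauber et al. [8] showed that gradient methods on convex functions need not minimize any fixed regularizer. Chatziafratis et al. [9] proved PSPACE-hardness results for online gradient descent. These works do not give the oracle complexity of the limit of a fixed averaged operator.

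Under an error bound with a large constant $\kappa$, and at accuracy $1/100$, we obtain the following query counts.

| Space | Viscosity limit $\omega$ | Limit of $T^nx_0$ |
|---|---|---|
| $\mathbb R^d$, $d\ge400\ln\kappa$ | $O(d\log\kappa)$ | $\Omega(\kappa)$ and $O(d\kappa\log^6\kappa)$, with or without randomization |
| Infinite-dimensional | $O(\kappa)$ | $\Theta(\kappa^2)$ for deterministic algorithms |

The bounds for $\omega$ are routine and hold for a fixed contraction coefficient. The last column is the contribution of this paper, together with an NP-hardness theorem. All the lower bounds use $N=1$, $f=S=A=I$ and single-valued operators. The finite-dimensional one also allows summable inertial terms. Its mechanism is that a slow rotation carries the orbit past exponentially many places where a constraint may be hidden.

Several ingredients come from earlier work. Hidden caps are classical in oracle bounds for convex bodies [10]. The resisting oracle is Nemirovsky's [11], and encoding formulas by sparse trigonometric polynomials goes back to Plaisted [12]. The upper bound uses a discrete analogue of algebraically stable time stepping [13]. Its analysis averages the nonexpansiveness inequality along an orbit, as in Baillon's ergodic theorem [14].

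## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $a_+=\max\{a,0\}$. Complex spaces are regarded as real Hilbert spaces.

**Definition 1.** *Let $0<\mu\le1$ and $\kappa\ge2$. A pair $(T,x_0)$ in a Hilbert space is a $(\mu,\kappa)$-instance if $\operatorname{Fix}T\ne\emptyset$, $\operatorname{dist}(x_0,\operatorname{Fix}T)\le1$ and, for all $x,y$,*
$$\|Tx-Ty\|^2+\mu\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2,\tag{3}$$
$$\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-Tx\|.\tag{4}$$

Every operator (2) satisfies (3) for some $\mu>0$. A composition of two firmly nonexpansive mappings satisfies it with $\mu=1/2$.

An algorithm knows $\mu,\kappa,x_0$ and may query the exact value of $T$ at adaptively chosen points. Only queries are counted. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

**Lemma 1.** *For a $(\mu,\kappa)$-instance, $x_n=T^nx_0$ converges to a point $x_\infty$, and*
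$$\|x_n-x_0\|\le2,\qquad\|x_{n+1}-x_n\|\le(\mu(n+1))^{-1/2},\qquad\|x_n-x_\infty\|\le2e^{-\mu n/(2\kappa^2)}.$$
*If $f=I$, $\alpha_n\in[0,1/2]$ and $\sum\theta_n\|x_n-x_{n-1}\|\le E<\infty$, then (1) also converges. Its limit is within $E$ of the limit obtained with $\theta_n=0$.*

**Proof.** For $p\in\operatorname{Fix}T$, (3) gives
$$\|x_{n+1}-p\|^2+\mu\|x_{n+1}-x_n\|^2\le\|x_n-p\|^2.$$
The first two bounds follow because the step lengths are nonincreasing. By (4), each step multiplies the squared distance to $\operatorname{Fix}T$ by at most $1-\mu/\kappa^2$. Also $\|x_m-x_n\|\le2\operatorname{dist}(x_n,\operatorname{Fix}T)$ for $m\ge n$. This gives convergence and the third bound.

By convexity of $\|\cdot\|^2$, the convergence argument applies to the nonexpansive maps $\alpha_nI+(1-\alpha_n)T$, with $\mu/2$ in place of $\mu$. Dropping the inertial terms from time $k$ onward changes every iterate by at most $\sum_{n\ge k}\theta_n\|x_n-x_{n-1}\|$. Hence the sequence (1) is Cauchy, and $k=0$ gives the last assertion. $\square$

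**Lemma 2** (cf. [5]). *Let $G$ be nonexpansive on a $D$-dimensional Euclidean space, with a fixed point in a known ball of radius $R$. For $0<\tau\le R$, a point $b$ with $\|b-Gb\|\le\tau$ can be found with $O(D\log(2R/\tau))$ evaluations of $G$.*

**Proof.** Let $p$ be that fixed point, and start with the concentric ball of radius $2R$. Query the centroid $c$ of the current convex body and put $e=c-Gc$. If $\|e\|>\tau$, intersect the body with $\{b:\langle e,b-c\rangle\le0\}$. Since $\langle e,c-p\rangle\ge\|e\|^2/2$, the ball of radius $\tau/2$ about $p$ is retained. By Grünbaum's theorem [15], a cut through the centroid multiplies the volume by at most $1-\exp(-1)$. Comparing volumes proves the claim. $\square$

**Lemma 3** ([16]). *For each $\eta>0$, consider systems of equations $s_is_js_k=b$ over $\{\pm1\}$, with three distinct variables in each equation. It is NP-hard to distinguish systems in which a fraction at least $1-\eta$ of the equations can be satisfied from those in which at most $1/2+\eta$ can be satisfied.*

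The lower bounds share one construction. Let $L$ be an invertible, linear, firmly nonexpansive operator on a Hilbert space $\mathcal E$, and let $u\in\mathcal E$ be a unit vector. In $\mathcal E\times\mathbb R$ put
$$Z=\{(h,t):\|h\|\le1,\ t\ge\tfrac34\},\qquad H_u=\{(h,t):\langle u,h\rangle\le t\},\qquad F=\{0\}\times[\tfrac34,\infty).$$
For a nonempty closed convex set $C$, the operators $B=I-P_C$ and $K(h,t)=(L^{-1}h-h,0)$ are single-valued and maximal monotone. With $N=1$, $A=S=I$ and $\beta_1=\lambda_1=1$, the operator (2) becomes
$$T_{L,C}(h,t)=\tfrac12(I+P_C)(Lh,t).\tag{5}$$
It satisfies (3) with $\mu=1/2$.

**Lemma 4.** *Suppose that $\|h-Lh\|\ge\gamma\|h\|$ for all $h$, where $\gamma>0$. If $C=Z$ or $C=Z\cap H_u$, then $\operatorname{Fix}T_{L,C}=F$, and (4) holds with constant $2+2/\gamma$.*

**Proof.** Every point of $F$ is fixed. Let $x=(h,t)$, $r=\|x-T_{L,C}x\|$, $g=Lh$ and $(h',t')=P_C(g,t)$. The constraints defining $C$ are strictly feasible, so there are $a,b,c\ge0$ with
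$$(g,t)-(h',t')=a(h',0)+b(0,-1)+c(u,-1).$$
Eliminating $h'$ gives
$$x-T_{L,C}x=\Big(h-g+\frac{ag+cu}{2(1+a)},\ -\frac{b+c}2\Big).$$
Thus $b+c\le2r$, and so $t=t'-b-c\ge\frac34-2r$. Firm nonexpansiveness gives $\langle h-g,g\rangle\ge0$. Hence
$$\gamma\|h\|\le\|h-g\|\le\Big\|h-g+\frac{ag}{2(1+a)}\Big\|\le r+\frac c2\le2r.$$
Therefore $\operatorname{dist}(x,F)\le(2+2/\gamma)r$. $\square$

**Lemma 5.** *Let $\|h_0\|=1$, $x_0=(h_0,\frac34)$ and $\alpha_n\in[0,1/2]$. Define*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{L,C}x_n,\qquad g_0=h_0,\qquad g_{n+1}=\alpha_ng_n+(1-\alpha_n)Lg_n,$$
*and write $x_n=(h_n,t_n)$. If $C=Z$, then $t_n=\frac34$ for all $n$. The choices $C=H_u$ and $C=Z\cap H_u$ give the same orbit, and for that orbit:*

*(i) if $\langle u,Lg_n\rangle\le\frac34$ for all $n$, then $t_n=\frac34$ for all $n$;*

*(ii) if $\langle u,Lg_n\rangle\ge\frac{19}{20}$ for some $n$, then $\lim t_n\ge\frac34+\frac1{40}$.*

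**Proof.** The map $(h,t)\mapsto(Lh,t)$ preserves $Z$, which settles the case $C=Z$. Next,
$$P_{H_u}(g,t)=(g-su,\ t+s),\qquad s=\tfrac12(\langle u,g\rangle-t)_+.$$
If $(g,t)\in Z$ and $s>0$, then $s\le\langle u,g\rangle$, so $\|g-su\|\le\|g\|$. Thus $P_{H_u}$ preserves $Z$ and agrees there with $P_{Z\cap H_u}$. The two orbits therefore coincide, and
$$h_{n+1}=\alpha_nh_n+(1-\alpha_n)Lh_n-v_nu,\qquad t_{n+1}=t_n+v_n,$$
where $v_n=\frac{1-\alpha_n}4(\langle u,Lh_n\rangle-t_n)_+$. This proves (i) by induction.

The numbers $p_n=t_n-\frac34$ are nonnegative and nondecreasing, and $\|h_n-g_n\|\le p_n$. At an index as in (ii),
$$p_{n+1}\ge p_n+\tfrac18\big(\tfrac15-2p_n\big)\ge\tfrac1{40}.\qquad\square$$

In finite dimension we take $\mathcal E=\mathbb C^m$. Given frequencies $\xi_k\in(0,\Xi]$ and $P>0$, put
$$R_s=\operatorname{diag}(e^{i\xi_ks}),\qquad L=\operatorname{diag}\big((1-i\xi_k/P)^{-1}\big)=\int_0^\infty e^{-s}R_{s/P}\,ds.\tag{6}$$
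Then $L^{-1}-I$ is skew-symmetric, so $L$ is firmly nonexpansive. For real $a$ and $\alpha\in[0,1]$, Taylor's formula gives $|(1-ia)^{-1}-e^{ia}|\le a^2/2$ and $|\alpha+(1-\alpha)e^{ia}-e^{i(1-\alpha)a}|\le a^2/8$. Hence
$$\|\alpha I+(1-\alpha)L-R_{(1-\alpha)/P}\|\le(\Xi/P)^2,\qquad\|R_s-R_{s'}\|\le\Xi|s-s'|.\tag{7}$$

The last lemma drives the upper bound. It advances a point by $\ell$ iterations at once, and measures the error against a smoothed copy of the true orbit.

**Lemma 6.** *Let $T$ be nonexpansive on $\mathbb R^d$ with a fixed point of norm at most $1$, and put $x_k=T^k0$. Let $q\ge1$ and $1\le\ell\le2^q$ be integers. Let $\nu$ be the law of a sum of $q+1$ independent variables, each uniform on $\{0,\dots,4\ell-1\}$, and put*
$$\Phi_k(z)=\sum_j\nu_j\|z-x_{k+j}\|^2.$$
*From any $X$ with $\|X\|\le3$ one can compute, with $O(dq^3)$ queries, a point $X^+$ such that*
$$\Phi_{k+\ell}(X^+)\le\Phi_k(X)+C_0\ell2^{-q}\qquad\text{for all }k\ge0.$$
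*Here $C_0\ge1$ is an absolute constant.*

**Proof.** Put $\tau=2^{-q}$. All implied constants are absolute. We have $\|x_k\|\le2$ and $\|Tz\|\le\|z\|+2$.

*Step 1: construction of $X^+$.* By Carathéodory's theorem for cones, there are weights $w_0,\dots,w_{\ell-1}\ge0$, at most $2q+1$ of them nonzero, such that
$$\sum_{i<\ell}w_i\varphi(i)=\sum_{i<\ell}\varphi(i)\quad\text{for all polynomials $\varphi$ of degree at most }2q.\tag{8}$$
On $(\mathbb R^d)^\ell$ put $|a|^2=\sum\|a_i\|^2$ and $|a|_w^2=\sum w_i\|a_i\|^2$. Let $\mathcal P$ be the subspace of sequences given by polynomials in $i$ of degree at most $q$. By (8), $|\cdot|=|\cdot|_w$ on $\mathcal P$.

Let $\Pi$ and $\Pi_w$ be the least-squares projections onto $\mathcal P$ for $|\cdot|$ and $|\cdot|_w$. Let $\mathcal B$ be the ball of radius $3\sqrt\ell$ about $0$ in $\mathcal P$. For $b\in\mathcal P$ define
$$a(b)=\Pi(X,b_0,\dots,b_{\ell-2}),\qquad Gb=P_{\mathcal B}\,\Pi_w\big(Ta(b)_i\big)_{i<\ell}.$$
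Then
$$|Gb-Gb'|\le|a(b)-a(b')|_w=|a(b)-a(b')|\le|b-b'|,$$
and $G$ has a fixed point in $\mathcal B$ by Brouwer's theorem. One evaluation of $G$ costs at most $2q+1$ queries, and $\dim\mathcal P\le(q+1)d$. Lemma 2 therefore finds $b$ with $|b-Gb|\le\tau$ using $O(dq^3)$ queries.

Set $a=a(b)$ and $X^+=b_{\ell-1}$. The quantities $|a|$, $|b|$ and $\|X^+\|$ are $O(\sqrt\ell)$.

*Step 2: the smoothed orbit is nearly polynomial.* Fix $k$. Let $(c_n)$ be a scalar or vector sequence bounded by $c$, and put $\bar c_n=\sum_j\nu_jc_{n+j}$. If $\sigma$ denotes the shift and $\Delta=\sigma-I$, then
$$\Delta^{q+1}(\bar c_n)=(4\ell)^{-q-1}(\sigma^{4\ell}-I)^{q+1}(c_n).$$
These differences are bounded by $c(2\ell)^{-q-1}$. By Newton's forward difference formula, for $0\le i\le\ell$ the value $\bar c_{k+i}$ differs from a polynomial in $i$ of degree at most $q$ by at most
$$\binom{\ell}{q+1}c(2\ell)^{-q-1}\le c\tau/2.$$

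Apply this to $c_n=x_n$ and to $c_n=\|x_n\|^2$, and expand the square in $\Phi$. We obtain a vector polynomial $Y$ of degree at most $q$ and a real polynomial $W$ of degree at most $2q$ such that, for $0\le i\le\ell$ and all $z$,
$$\|Y(i)\|\le3,\qquad\Phi_{k+i}(z)=\|z-Y(i)\|^2+W(i)+O\big(\tau(1+\|z\|)\big).\tag{9}$$
Nonexpansiveness gives $\Phi_{k+i+1}(Tz)\le\Phi_{k+i}(z)$. Hence, for $i<\ell$,
$$\|Tz-Y(i+1)\|^2\le\|z-Y(i)\|^2+W(i)-W(i+1)+O\big(\tau(1+\|z\|)\big).\tag{10}$$

*Step 3: comparison.* Put $a^*=(Y(i))_{i<\ell}\in\mathcal P$ and $b^*=(Y(i+1))_{i<\ell}\in\mathcal B$. Since $\Pi a^*=a^*$,
$$|a-a^*|^2\le\|X-Y(0)\|^2+|b-b^*|^2-\|X^+-Y(\ell)\|^2.\tag{11}$$
Since $P_{\mathcal B}\Pi_wb^*=b^*$ and $|b-Gb|\le\tau$,
$$|b-b^*|^2\le\sum_iw_i\|Ta_i-Y(i+1)\|^2+O(\ell\tau).$$
Use (10) with $z=a_i$, then (8) and the bound $\sum w_i(1+\|a_i\|)\le\ell+\sqrt\ell\,|a|=O(\ell)$. This gives
$$|b-b^*|^2\le|a-a^*|^2+W(0)-W(\ell)+O(\ell\tau).\tag{12}$$
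Adding (11) and (12) yields
$$\|X^+-Y(\ell)\|^2+W(\ell)\le\|X-Y(0)\|^2+W(0)+O(\ell\tau).$$
The conclusion follows from (9). $\square$

## 3. Main Results

**Theorem 1.** *Let $M\ge1$ be an integer, $\kappa\ge8000M$ and $d>400\ln M+2$. There are $(\frac12,\kappa)$-instances $(T_{L,C_j},x_0)$ in $\mathbb R^d$, $0\le j\le M$, with a common solution set and the following property.*

*Consider (1) with $f=I$, any $\alpha_n\in[0,1/2]$, and any inertial rule ensuring $\sum\theta_n\|x_n-x_{n-1}\|\le1/500$. A randomized algorithm that finds the limit within $1/100$ on all these instances needs at least $M/3$ queries in the worst case. This holds even if it knows everything except $j$ and may query $P_{C_j}$.*

A query to $P_C$ determines the value of $B=I-P_C$, of any resolvent $J^B_\beta=(I+\beta P_C)/(1+\beta)$, or of $T_{L,C}$ at a chosen point. The bound therefore covers all these oracles.

**Proof.** Put $m=\lfloor(d-1)/2\rfloor>200\ln M$. We work in $\mathbb C^m\times\mathbb R$. If $d$ is even, we add one unconstrained coordinate on which $T$ acts as the identity.

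Choose $\xi_1,\dots,\xi_m$ independently and uniformly in $[2\pi,4\pi]$. For each integer $j\ge1$, the variables $\cos(j\xi_k)$ have mean zero. By Hoeffding's inequality, their average exceeds $1/10$ with probability at most $e^{-m/200}<1/M$. We can thus fix frequencies for which this average is at most $1/10$ for all $1\le j\le M$.

Use (6) with $P=8000M$ and $\Xi=4\pi$. Define
$$h_0=m^{-1/2}(1,\dots,1),\qquad x_0=(h_0,\tfrac34),\qquad u_j=R_jh_0,$$
and put $C_0=Z$ and $C_j=Z\cap H_{u_j}$ for $1\le j\le M$. The eigenvalues of $I-L$ have modulus $a/\sqrt{1+a^2}$ with $2\pi/P\le a\le1$. Hence Lemma 4 applies with $\gamma=4/P$. Since $2+P/2\le\kappa$, these are $(\frac12,\kappa)$-instances with solution set $F$.

We first separate the limits. Fix $j\ge1$ and let $g_n$ be as in Lemma 5. Put $s_n=1+\sum_{k<n}(1-\alpha_k)$, and take the first $n$ with $s_n\ge jP$. Then $s_n<jP+1$ and $n+1\le2jP$. By (7),
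$$\|Lg_n-u_j\|\le(n+1)\Big(\frac{4\pi}P\Big)^2+\frac{4\pi}P\le\frac{32\pi^2+4\pi}{8000}<\frac1{20}.$$
By Lemmas 5 and 1, the limits for $C_0$ and $C_j$ are at distance at least $\frac1{40}-\frac2{500}>\frac2{100}$. No output is correct for both.

Next we bound the information in a query. For $1\le i<j\le M$ we have $\langle u_i,u_j\rangle\le1/10$, so $\|u_i+u_j\|<3/2$. A point $(h,t)\in Z$ outside both $C_i$ and $C_j$ would satisfy $\langle u_i+u_j,h\rangle>3/2$, which is impossible. Thus, for any $y$, the point $P_Zy$ lies in $C_j$ for all but at most one $j$. Whenever it lies in $C_j$, we have $P_{C_j}y=P_Zy$.

Run an algorithm with at most $Q$ queries on $C_0$. For some $j\ge1$, the probability that any of its queries distinguishes $C_j$ from $C_0$ is at most $Q/M$. Outside this event, the same random choices give the same output on both instances. The success probability on $C_j$ is therefore at most $\frac13+Q/M$. Hence $Q\ge M/3$. $\square$

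By Lemma 1, the iteration itself needs $O(\kappa^2)$ steps at fixed accuracy. The next theorem shows that in low dimension the exponent $1$ of Theorem 1 is the true one.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. For every $(\mu,\kappa)$-instance in $\mathbb R^d$, a deterministic algorithm finds $\lim T^nx_0$ within $\varepsilon$ using*
$$O_\mu\Big(\frac{d\kappa}{\varepsilon}\log^6\frac\kappa\varepsilon\Big)$$
*queries.*

**Proof.** Translate so that $x_0=0$, and put $x_n=T^n0$. Let $J$ be the least integer with $2^J\ge(2\kappa^2/\mu)\ln(4/\varepsilon)$. By Lemma 1, it suffices to find $x_{2^J}$ within $\varepsilon/2$.

Put $\eta=\varepsilon/(6J)$, and let $q$ be the least integer with $C_02^{J-q}\le\eta^2$. Then $J\le q=O_\mu(\log(\kappa/\varepsilon))$.

We compute successive approximations of $x_{2^i}$ with error at most $3i\eta$, starting from $x_1=T0$. Let $n=2^i$ with $i<J$, and suppose that $\|X-x_n\|\le e:=3i\eta$. From time $n$ onward, each step of the true orbit has length at most $v=(\mu n)^{-1/2}$.

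*Case 1: $4(q+1)v>\eta$.* Apply $T$ to $X$ exactly $n$ times. The error does not increase, and the cost is $n<4(q+1)nv/\eta$.

*Case 2: $4(q+1)v\le\eta$.* Let $\ell$ be the largest power of two with $4(q+1)\ell v\le\eta$. Then $1\le\ell\le n\le2^q$, so $\ell$ divides $n$. With $\nu$ as in Lemma 6,
$$\|x_{k+j}-x_k\|\le\eta\qquad(k\ge n,\ j\in\operatorname{supp}\nu).$$
In particular, $\Phi_n(X)\le(e+\eta)^2$.

Apply Lemma 6 a total of $n/\ell$ times. After $r$ applications, the current point $X_r$ satisfies
$$\Phi_{n+r\ell}(X_r)\le(e+\eta)^2+C_0n2^{-q}\le(e+2\eta)^2\le1.$$
This implies $\|X_r\|\le3$, so the next application is permitted. The final point is within $e+3\eta$ of $x_{2n}$. By maximality of $\ell$, the number of applications is less than $8(q+1)nv/\eta$.

In both cases the cost is $O(dq^4\eta^{-1}\sqrt{n/\mu})$. Summing over $n=2^i<2^J$ gives
$$O_\mu\big(dq^4J\varepsilon^{-1}\kappa\sqrt{\ln(4/\varepsilon)}\big),$$
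which is within the stated bound. The final error is at most $3J\eta=\varepsilon/2$. $\square$

Taking $M=\lfloor\kappa/8000\rfloor$ and $\alpha_n=\theta_n=0$ in Theorem 1, we obtain the following.

**Corollary 1.** *Let $\kappa\ge8000$ and $d\ge400\ln\kappa$. On $(\frac12,\kappa)$-instances in $\mathbb R^d$, the deterministic and randomized complexities of finding $\lim T^nx_0$ within $1/100$ both lie between $c\kappa$ and $Cd\kappa\log^6\kappa$, where $c,C>0$ are absolute. They equal $\kappa^{1+o(1)}$ if also $d=\kappa^{o(1)}$. For $\kappa=e^{d/400}$, they equal $e^{d/400}$ up to factors polynomial in $d$.*

In infinite dimension, no deterministic algorithm improves on the iteration by more than a constant factor.

**Theorem 3.** *In an infinite-dimensional real Hilbert space, the deterministic complexity of finding $\lim T^nx_0$ within $1/100$ on $(\frac12,\kappa)$-instances is $\Theta(\kappa^2)$ as $\kappa\to\infty$.*

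**Proof.** The upper bound is Lemma 1. For the lower bound, let $\kappa$ be large and put $\eta=10/\kappa$. We work in $\mathcal E\times\mathbb R$ with $\mathcal E=\ell^2(\mathbb Z;\mathbb C^2)$, and extend $T$ by the identity on any remaining orthogonal complement.

*Step 1: the operator.* Use the Fourier transform $\hat h(p)=(2\pi)^{-1/2}\sum_kh_ke^{ikp}$. Let $D$ be the lattice Dirac operator, that is, multiplication by
$$\begin{pmatrix}\sin p&\eta\\ \eta&-\sin p\end{pmatrix}.$$
This matrix has eigenvalues $\pm E(p)$, where $E(p)=\sqrt{\eta^2+\sin^2p}$. Put $L=I+(iD-D^2)/4$.

The symbol of $I-L$ is normal. Its eigenvalues $\lambda=(E^2\mp iE)/4$ satisfy $\operatorname{Re}\lambda\ge|\lambda|^2$ and $\eta/4\le|\lambda|\le\sqrt6/4$. Thus $L$ is invertible and firmly nonexpansive. Lemma 4 applies to $L$ and to its orthogonal conjugates, with constant $2+8/\eta\le\kappa$. Moreover, $L$ enlarges the support of a sequence by at most two sites on each side.

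*Step 2: a travelling wave packet.* Fix a smooth function $\chi$ supported in $[10,11]$ with $L^2$ norm one. Put
$$\hat h(p)=\eta^{-1/2}\chi(p/\eta)\,(\cos\psi(p),\sin\psi(p)),\qquad\psi(p)=\tfrac12\arctan(\eta/\sin p).$$
The last factor is a unit eigenvector for $+E(p)$. On the support of $\hat h$, for small $\eta$,
$$|\psi'|\le1/\eta,\qquad E^2\le122\eta^2,\qquad0.99\le E'\le1.$$

Let $(\Lambda h)_k=kh_k$, so that $\Lambda$ corresponds to $-i\,d/dp$. Then $\|\Lambda h\|=O(1/\eta)$. Put
$$n=\lfloor\eta^{-2}/1000\rfloor,\qquad s=n/4,\qquad u=e^{isD}h.$$
Differentiating $\hat u=e^{isE}\hat h$ gives
$$\|(\Lambda-s)u\|\le s/100+O(1/\eta)\le s/50.$$
Hence the restriction of $u$ to the sites $|k|\le s/2$ has norm at most $1/25$.

Let $h^0$ be the normalized restriction of $h$ to $|k|\le s/4$. Then $\|h^0-h\|=O(1/(\eta s))=O(\eta)$. On the support of $\hat h$,
$$|1+iE/4-E^2/4-e^{iE/4}|\le9E^2/32\le35\eta^2.$$
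Thus $\|L^nh-u\|\le0.035$, and for large $\kappa$,
$$\langle u,L^nh^0\rangle\ge19/20.\tag{13}$$

*Step 3: the resisting oracle.* Take $x_0=(h^0,\frac34)$, and consider a deterministic algorithm making $Q\le s/12$ queries. Let $\mathcal E_j$ consist of the sequences supported in $|k|\le s/4+j$. These spaces increase strictly, contain $h^0$, and satisfy $L\mathcal E_j\subset\mathcal E_{j+2}$.

We construct orthogonal operators $V_j$ fixing $h^0$ with the following property. When the algorithm runs on $T_{V_j^{-1}LV_j,Z}$, the $\mathcal E$-components $y_1,\dots,y_j$ of its first $j$ queries satisfy $V_jy_i\in\mathcal E_{3i-2}$.

Start with $V_0=I$. Given $V_j$, the next query $y_{j+1}$ is determined. Choose an orthogonal $U$ that fixes $\mathcal E_{3j}$ pointwise and sends $V_jy_{j+1}$ into $\mathcal E_{3j+1}$, and put $V_{j+1}=UV_j$. The earlier answers do not change, because $V_jy_i$ and $LV_jy_i$ belong to $\mathcal E_{3j}$ for $i\le j$.

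Put $V=V_Q$, $L'=V^{-1}LV$ and $u'=V^{-1}u$. For each query $(y_i,t)$, the $\mathcal E$-component of $P_Z(L'y_i,t)$ lies in the unit ball of $V^{-1}\mathcal E_{3Q}$. Its inner product with $u'$ is at most $1/25$, so $P_Z(L'y_i,t)\in H_{u'}$.

Consequently $T_{L',Z}$ and $T_{L',Z\cap H_{u'}}$ give the same answers. By (13) and Lemma 5, their limits are at least $1/40$ apart, so the algorithm fails on one of them. Since $s/12$ has order $\kappa^2$, the proof is complete. $\square$

For comparison, we record the cost of the viscosity limit on the same class.

**Proposition 1.** *Let $(T,x_0)$ be a $(\mu,\kappa)$-instance, and let $f$ be a known contraction with coefficient $\rho<1$ and $\|f(x_0)-x_0\|\le1$. The point $\omega=P_{\operatorname{Fix}T}f(\omega)$ can be found within $1/100$ using $O_\rho(\kappa)$ queries in any Hilbert space, and using $O_\rho(d\log\kappa)$ queries in $\mathbb R^d$.*

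**Proof.** We have $\|\omega-x_0\|\le2/(1-\rho)$, so $\|f(\omega)-\omega\|=O_\rho(1)$. For $0<\alpha\le1/2$, let $w$ be the fixed point of $G=\alpha f+(1-\alpha)T$. Then $\alpha(f(w)-w)=(1-\alpha)(w-Tw)$. Monotonicity of $I-T$ and the projection inequality give
$$(1-\rho)\|w-\omega\|^2\le\langle f(\omega)-\omega,w-\omega\rangle\le\|f(\omega)-\omega\|\operatorname{dist}(w,\operatorname{Fix}T).$$
This first shows that $\|w-\omega\|=O_\rho(1)$, and then, by (4), that $\|w-\omega\|^2=O_\rho(\alpha\kappa)$. Choose $\alpha=c_\rho/\kappa$ so that $\|w-\omega\|\le1/200$.

The contraction coefficient of $G$ is at most $1-\alpha(1-\rho)$. Thus $O_\rho(\kappa)$ Picard steps find $w$ within $1/200$. In $\mathbb R^d$, use Lemma 2 with $\tau=\alpha(1-\rho)/200$ instead. $\square$

## 4. Explicit Examples

The difficulty persists when nothing is hidden.

**Example 1.** Take a system as in Lemma 3, with variables $s_1,\dots,s_r$ and $m$ equations. Repeat each equation $m$ times. To each copy of $s_is_js_k=b$, where $i>j>k$, assign four complex coordinates with the positive frequencies
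$$100^i\pm100^j\pm100^k.$$
In these coordinates, let $h_0$ have entries $1/(2m)$ and let $u$ have entries $b/(2m)$. Both are rational unit vectors in $\mathbb C^{4m^2}$.

Define $L$ by (6), with $\Xi=2\cdot100^r$ and $P=100\,\Xi^2$. Take $C=H_u$ and $x_0=(h_0,\frac34)$. The matrix $K$ is rational and skew-symmetric, the point $x_0$ is at distance $1$ from the solution $(0,\frac34)$, and all data are computable in polynomial time.

**Theorem 4.** *It is NP-hard to approximate within $1/100$ the limit of $x_{n+1}=J_1^BJ_1^Kx_n$. Here the input consists of a rational skew-symmetric matrix $K$, a rational half-space $C$ with $B=I-P_C$, and a rational point $x_0$ within distance $1$ of $C\cap\ker K$.*

**Proof.** The iteration converges because it is averaged, finite-dimensional and has a fixed point. Use Example 1, and Lemma 3 with $\eta=1/200$. Let $\Psi$ be the average of the monomials $b\,s_is_js_k$ over the equations. The product formula for cosines gives
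$$\langle u,R_th_0\rangle=\Psi\big(\cos(100t),\dots,\cos(100^rt)\big).$$

Suppose that at most a fraction $1/2+\eta$ of the equations can be satisfied. Since $\Psi$ is multilinear, $\Psi\le0.01$ on $[-1,1]^r$. By (6), each $L^nh_0$ is an average of points $R_th_0$, so $\langle u,L^nh_0\rangle\le0.01$. By Lemma 5(i), the last coordinate of the limit is $\frac34$.

Now suppose that $s_l=(-1)^{e_l}$, with $e_l\in\{0,1\}$, satisfies a fraction at least $1-\eta$. Put $t=\pi\sum_le_l100^{-l}\le\pi/99$. Modulo $2\pi$, the angle $100^lt$ is within $\pi/99$ of $\pi e_l$. Since $\cos^3(\pi/99)>0.998$, we get $\langle u,R_th_0\rangle\ge0.988$.

For $n=\lfloor tP\rfloor+1\le P$, (7) gives
$$\|L^n-R_t\|\le n(\Xi/P)^2+\Xi/P\le0.02.$$
By Lemma 5(ii), the last coordinate of the limit is at least $\frac34+\frac1{40}$. An approximation within $1/100$ distinguishes the two cases. $\square$

**Remark 1.** The bound $1/500$ on the inertial terms in Theorem 1 is only a normalization. If their sum is at most $E<\infty$, dilate $x_0$ and the sets $C_j$ by $R=\max\{1,500E\}$. The same proof gives the same lower bound at starting distance $R$ and accuracy $R/100$. This covers the choices $\alpha_n=1/(3n)$ and $\theta_n\|x_n-x_{n-1}\|\le n^{-2}$ used in the experiment of [3].

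## 5. Conclusions

The contraction hypothesis in [3] makes the limit depend on $T$ only through the solution set, and under an error bound this makes the limit cheap to locate. For $f=I$ no comparably cheap description exists. At accuracy $1/100$, locating the limit takes $\kappa^{1+o(1)}$ queries when $400\ln\kappa\le d\le\kappa^{o(1)}$, and $\Theta(\kappa^2)$ deterministic queries in infinite dimension. For explicit data it is NP-hard.

We have not determined the complexity in the other finite dimensions, the optimal dependence on the accuracy, or the randomized complexity in infinite dimension.
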